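# Near-minimax rates for optimal transport bounds in panels with attrition and refreshment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When attrition from a two-wave panel is unrestricted and a refreshment sample is available, sharp bounds on a moment are optimal transport (OT) values. One of the two marginals is never sampled and is known only as a difference of two distributions. We determine how accurately these bounds can be estimated from a panel and a refreshment sample of size $n$ when the attrition rate is at most $q$. For every continuous moment function on compact supports, scaled to have range $[0,1]$, the minimax risk is
$$
n^{-1/2}\max\Big\{1,\ \max_{2\le K\le nq^2}\sqrt K\,\Delta_K\Big\}
$$
up to powers of $\log n$. Here $\Delta_K$ is the largest margin by which an assignment of $K$ pairs can be optimal. The effective sample size is thus $nq^2$, although about $nq$ units drop out. For the lower bound on mobility among $K$ categories, we find the risk up to constants. It is negligible relative to $q$ if and only if $n\gg K/(q^2\log^3K)+K/(q\log K)$.

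## 1 Introduction

Panel surveys lose respondents for reasons that may be related to the outcomes under study. A common remedy is to draw a fresh cross-section in the second wave. Combined with restrictions on attrition, this refreshment sample restores point identification (Hirano et al., 2001). Without restrictions, it identifies the distribution of the attriters in each wave but leaves their joint distribution unknown.

Franguridi and Liu (2025), henceforth FL, study moment models in which only marginals are identified, and take this design as their leading example. Their Theorem 2 gives the rate $n^{-1/d}$ for Lipschitz moment functions in dimension $d\ge3$, assuming a random sample from each marginal. In the panel, however, no second-wave observation is known to come from an attriter. FL recover that marginal by subtracting the retainers from the refreshment sample. With continuous data the difference is a signed measure, and their theorem does not cover it. This paper asks what any procedure can achieve in that design.

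As a toy example, consider the mean distance that units move in $[0,1]^d$ between waves, with $d\ge3$ and $nq^2\ge2$. If the $nq$ attriters were sampled in each wave without being linked, FL's rate would give the error $q(nq)^{-1/d}$ for the OT term. Inserting the subtracted measure in the dual problem gives an error of order at least $n^{-1/d}$ in the worst case, however small $q$ is. Up to logarithms, the best possible rate lies between the two:
$$
q\,(nq^2)^{-1/d}.
$$
For a sense of scale, FL's simulation has $nq=1500$ and $nq^2=150$.

We make three contributions.

First, we characterize the minimax risk, up to logarithmic factors, for every continuous moment function on compact supports. The answer depends only on a sequence of assignment margins. The lower bound also applies to uniformly valid confidence regions.

Second, we evaluate the margins for Lipschitz and smooth moment functions. In FL's panel logit with bounded covariates, each directional bound is root-$n$ estimable, whatever the number of covariates.

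Finally, we obtain the exact order of the risk for the lower bound on the share of units that change category. It shows that the logarithmic loss in the general lower bound cannot be removed entirely.

**Related literature.** First, the paper builds on the OT approach to partial identification in Fan et al. (2025) and FL. Okubo (2026) uses refreshment samples to bound panel conditioning. Our estimator evaluates dual potentials on held-out data, as in Ji, Lei and Spector (2023). It indexes them by small subsamples, an idea from sample compression (Littlestone and Warmuth, 1986).

Second, rates for OT values under direct sampling are studied by Niles-Weed and Rigollet (2022), Manole and Niles-Weed (2024), and Hundrieser, Staudt and Munk (2024). The closest lower bound is that of Leung, Okada and Wong (2026), who treat entropic OT with powers of the Euclidean distance. Their general proposition requires the value to be bounded on both sides by multiples of an $\ell_1$ norm of the perturbation. For an arbitrary cost we have only one side, and replacing the other is the main step in our proof. To our knowledge, neither the refreshment design nor arbitrary continuous costs have been covered before. Our margins are a quantitative version of tropical rank (Develin, Santos and Sturmfels, 2005).

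Finally, we use moment matching and polynomial approximation, following Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2016). With direct samples, the total variation distance on $K$ categories requires on the order of $K/\log K$ observations (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). Subtraction produces a regime with a cubed logarithm.

Section 2 sets up the model. Section 3 states the general bounds, and Section 4 applies them. Section 5 concludes. Appendix A contains the proofs.

## 2 Setup and partial identification

### 2.1 Model and sharp identified set

A unit is described by $(Z_1,Z_2,W)\sim P$, where $Z_t\in\mathcal Z_t$ is the data in wave $t$ and $W=0$ indicates attrition. For $q\in(0,1]$, let $\mathcal P(q)$ contain all laws with $P(W=0)\le q$. We first consider the moment function $c(z_1,z_2)-\theta$.

**Assumption 1.**

(i) $\mathcal Z_1$ and $\mathcal Z_2$ are compact metric spaces.

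(ii) $c$ is continuous, with minimum $0$ and maximum $1$.

(iii) We observe $n\ge2$ independent copies of $(Z_1,W)$, together with $Z_2$ when $W=1$. We also observe an independent sample of $n$ copies of $Z_2$.

Any nonconstant continuous $c$ can be rescaled to satisfy (ii). Write $\mu f=\int f\,d\mu$, and define
$$
R=P\big((Z_1,Z_2)\in\cdot\,,W=1\big),\qquad a=P(Z_1\in\cdot\,,W=0),
$$
$$
b=P(Z_2\in\cdot)-P(Z_2\in\cdot\,,W=1).
$$
The identified set $\Theta_I$ is an interval with lower endpoint
$$
\underline\theta=Rc+T(a,b),\qquad T(a,b)=\min_{\pi\in\Pi(a,b)}\pi c,
$$
where $\Pi(a,b)$ is the set of measures with marginals $a$ and $b$. The upper endpoint is treated by replacing $c$ with $1-c$. We study
$$
\mathcal R_n(c,q)=\inf_{\hat\theta}\sup_{P\in\mathcal P(q)}\mathbb E\,|\hat\theta-\underline\theta|.
$$

Let $\mathcal H$ be the set of pairs $(f,g)$ satisfying
$$
f(x)=\min_y\{c(x,y)-g(y)\},\qquad g(y)=\min_x\{c(x,y)-f(x)\},\qquad \min g=0.
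$$
It is compact in the uniform norm, and its elements satisfy $|f|\le1$ and $0\le g\le1$. Kantorovich duality gives $T(a,b)=\max_{\mathcal H}(af+bg)$.

### 2.2 Assignment margins

For $K\ge2$, say that pairs $(x_1,y_1),\dots,(x_K,y_K)$ have *margin* $\tau\ge0$ if there are numbers $f_i,g_i$ with
$$
c(x_i,y_i)=f_i+g_i,\qquad c(x_i,y_j)\ge f_i+g_j+\tau\quad(i\ne j). \tag{1}
$$
Any other assignment then costs at least $\tau$ more per reassigned unit. Let $\Delta_K$ be the supremum of the margins of $K$ pairs. It is nonincreasing in $K$. It is also at most $1$, because (1) implies
$$
2\tau\le c(x_i,y_j)+c(x_j,y_i)-c(x_i,y_i)-c(x_j,y_j)\quad(i\neq j). \tag{2}
$$
Define
$$
M=\max\{2,\lceil nq^2\rceil\},\qquad \Gamma=\max\Big\{1,\ \max_{2\le K\le M}\sqrt K\,\Delta_K\Big\}.
$$
We also use
$$
v(t)=\sup\big(\{1\}\cup\{K:\Delta_K\ge t\}\big),\qquad J_M=\int_0^1\sqrt{\min\{v(t),M\}\log(e/t)}\,dt,
$$
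and write $J_\infty$ for the integral without truncation at $M$. Constants are absolute unless stated otherwise, and $C$ may change from line to line.

## 3 Estimation and inference

### 3.1 Estimation

The refreshment sample contains units that would have dropped out, but we cannot tell which. The estimator tries every small subset. Split both samples in half.

1. For each $k\le M$, take the first $k$ attriters in the first half of the panel, if there are that many. For each set of $k$ units in the first half of the refreshment sample, select a pair in $\mathcal H$ that is optimal for the two empirical distributions. For $k=0$, select any pair. Call the resulting set $\hat{\mathcal H}$.

2. Form the sample analogs $\hat R,\hat a,\hat b$ from the second halves, allowing $\hat b$ to be signed. Set
$$
\hat\theta=\hat Rc+\max_{(f,g)\in\hat{\mathcal H}}(\hat af+\hat bg).
$$

**Theorem 1 (Upper bound).** *Under Assumption 1,*
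$$
\sup_{P\in\mathcal P(q)}\mathbb E\,|\hat\theta-\underline\theta|\le\frac{C}{\sqrt n}\min\{\Gamma\log^2n,\ J_\infty\}.
$$
*The bound also holds for any continuous $c$ with values in $[0,1]$.*

*Proof.* See Appendix A.2.

This estimator establishes attainability but is not computationally efficient. Remark 2 gives a linear program for Lipschitz costs.

For a vector of moments $\phi$, FL's criterion is $D(\theta)=\max_{\|u\|\le1}c_\theta(u)$, where $c_\theta(u)$ is the lower endpoint for the cost $u'\phi(\cdot,\cdot,\theta)$. Let $\bar\Gamma$ and $\bar J_\infty$ be the suprema of $\Gamma$ and $J_\infty$ over these costs.

**Corollary 1.** *Suppose that Assumption 1(i) and (iii) hold and that $\Theta$ is a compact Euclidean set. Let $\phi$ be continuous and uniformly Lipschitz in $\theta$, with $\|\phi\|\le1/2$. There is an estimator $\hat D$ such that, uniformly over $\mathcal P(q)$,*
$$
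\sup_{\theta\in\Theta}|\hat D(\theta)-D(\theta)|=O_p\Big(\sqrt{\log n/n}\,\min\{\bar\Gamma\log^2n,\ \bar J_\infty\}\Big).
$$

*Proof.* See Appendix A.2.

### 3.2 Limits to estimation and inference

**Theorem 2 (Lower bound).** *Suppose that Assumption 1 holds. There are absolute constants $\gamma,C_0>0$ such that the following statements hold with*
$$
\rho=\frac{\gamma\,\Gamma}{\sqrt n\,\log^{13}(eM)}.
$$

*(i) Every estimator satisfies $\sup_{P\in\mathcal P(q)}\Pr(|\hat\theta-\underline\theta|\ge\rho)\ge0.45$.*

*(ii) Suppose that a confidence region $\mathcal C_n$ covers each $\theta\in\Theta_I$ with probability at least $1-\alpha$, for every $P\in\mathcal P(q)$. Then $\Pr(\inf\mathcal C_n\le\underline\theta-\rho)\ge0.9-\alpha$ for some $P\in\mathcal P(q)$.*

*(iii) If $\Gamma\ge C_0\log(eM)$, both conclusions remain true when the distribution of either one of the two samples is revealed.*

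*Proof.* See Appendices A.3 and A.4.

Theorems 1 and 2 show that $\mathcal R_n(c,q)$ equals $\Gamma/\sqrt n$ up to logarithmic factors, with constants that do not depend on $c$. Under the condition in (iii), even a second-wave census cannot improve on this rate by more than such factors.

The proof perturbs the attriters' distribution at $k$ random points, holding the covariance of the perturbation fixed. The expected OT value is small at $k=1$ and large when $k$ is comparable to the maximizing $K$. It must therefore rise appreciably between some $k$ and $4k$. We modify those two perturbations slightly so that many of their moments agree. We then place retainers on the perturbed points, where their sampling noise hides the remaining difference.

## 4 Illustrative examples

In Sections 4.1 and 4.2, constants may depend on the moment function and the supports.

### 4.1 Lipschitz and smooth moment functions

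**Proposition 1.** *Let $\mathcal Z_2\subset\mathbb R^d$ be compact and convex.*

*(i) If $c(x,\cdot)$ is Lipschitz uniformly in $x$, then $\Delta_K\lesssim K^{-1/d}$. This order is attained by $\|x-y\|$ on $[0,1]^d\times[0,1]^d$.*

*(ii) If $\nabla_yc(x,\cdot)$ is bounded and Lipschitz uniformly in $x$, then $\Delta_K\lesssim K^{-2/d}$. This order is attained if, in addition, $\mathcal Z_1\subset\mathbb R^d$ and $c$ is $C^2$ near an interior point at which $\nabla^2_{xy}c$ is invertible.*

*Proof.* See Appendix A.5.

Put $s=1$ in case (i) and $s=2$ in case (ii). If $d<2s$, then $J_\infty<\infty$ and the risk is $O(n^{-1/2})$. If $d>2s$, $nq^2\ge2$, and the order in the proposition is attained, then up to logarithmic factors
$$
\mathcal R_n(c,q)\approx q\,(nq^2)^{-s/d}.
$$

**Remark 1 (Unrestricted subtraction).** Take $c=\|x-y\|$, and let $Z_1=Z_2$ be uniform on $[0,1]^d$, so that $\underline\theta=0$. The dual pairs are $(-g,g)$ with $g$ 1-Lipschitz. Maximizing $\hat af+\hat bg$ over all of them gives the Wasserstein distance between the refreshment sample and the whole first wave. By Jensen's inequality, its expectation is at least the distance from the uniform law to the nearest $n$-point measure. That distance has order $n^{-1/d}$, whatever the attrition rate.

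**Remark 2 (A linear program).** Let $c$ be Lipschitz on $[0,1]^d\times[0,1]^d$, with $d\ge3$ and $nq^2\ge2$. In the OT term, round both waves to the centers of dyadic cubes of side $2^{-j}\asymp M^{-1/d}$. This changes $T(a,b)$ by $O(q2^{-j})$. Maximize $\hat af+\hat bg$ over functions on the centers that are bounded by $1$, obey the Lipschitz bound of $c$, and satisfy $f(x)+g(y)\le c(x,y)$.

This linear program has $O(M)$ variables, and its population value is the rounded OT value. Expanding $f$ and $g$ along the dyadic partitions bounds the expected sampling error by $C\sum_{i\le j}2^{-i}\sqrt{2^{id}/n}$. The total error is $O(q(nq^2)^{-1/d})$, with no logarithm.

### 4.2 Fixed effects panel logit

In FL's logit model, $z_t=(y_t,x_t)$ with $y_t$ binary, and
$$
u'\phi(z_1,z_2,\theta)=\mathbf 1\{y_1\ne y_2\}\,u'(x_1-x_2)\Big(y_1-\frac{1}{1+e^{-(x_1-x_2)'\theta}}\Big).
$$
Suppose that the covariates and $\theta$ lie in compact sets. Given $y_2$, this cost depends on $z_2$ only through $(u'x_2,\theta'x_2)\in\mathbb R^2$, and the dependence is smooth. Among any $K$ pairs, at least half share a value of $y_2$. Proposition 1(ii) therefore gives $\Delta_K\lesssim1/K$, uniformly in $u$ and $\theta$.

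Hence $\bar J_\infty<\infty$. For any fixed number of covariates, each $c_\theta(u)$ is root-$n$ estimable, and $D$ is uniformly estimable at rate $\sqrt{\log n/n}$.

### 4.3 Mobility among categories

Let $\mathcal Z_1=\mathcal Z_2=\{1,\dots,K\}$ and $c=\mathbf 1\{z_1\ne z_2\}$. The parameter is the share of units that change, for instance, occupation or county. Here $T(a,b)=\sum_i(a_i-b_i)_+$.

**Theorem 3 (Exact rate for mobility).** *Let $K\ge3$ and $I=\sqrt{K\log K/n}+K\log K/n$. For this cost, all $n\ge2$ and all $q\in(0,1]$,*
$$
\mathcal R_n(c,q)\asymp\frac1{\sqrt n}+\min\Big\{q,\ \frac{\sqrt{qI}}{\log K},\ \frac I{\log K}\Big\},
$$
*with absolute constants.*

*Proof.* See Appendix A.6.

Dropping the OT term costs at most $q$. By the theorem, an error of smaller order than $q$ is attainable exactly when
$$
n\gg\frac K{q^2\log^3K}+\frac K{q\log K}.
$$
The extra logarithms arise because $b_i$ is nonnegative and much smaller than the noise from subtraction. It thus lies near an endpoint of its confidence interval, where polynomial approximation is most accurate.

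If $K=nq^2$ and $q^2\log K\le1$, then $\Gamma/\sqrt n=q$, while the risk has order $q(\log K)^{-3/4}$. Some logarithmic loss in Theorem 2 is therefore necessary.

## 5 Conclusion

For continuous moment functions on compact supports, the first $nq^2$ assignment margins determine, up to logarithms, how well attrition bounds can be estimated. Three questions remain open here. We have not determined the exact logarithmic factor for general costs. We do not have an efficient algorithm that attains the rate for every cost. Finally, our lower bound uses the retainers as noise, so it does not settle the analogous question for two direct samples.

## Appendix A. Proofs of theoretical results

### A.1 Margins control the dual potentials

Let $\mathcal F$ and $\mathcal G$ be the sets of first and second components of $\mathcal H$. Let $\epsilon_i$ be independent random signs.

**Lemma 1.** *Let $\mathcal A\subseteq\mathcal F$ or $\mathcal A\subseteq\mathcal G$. For finitely many points $z_i$ and real weights $t_i$, put $S=\mathbb E\sup_{h\in\mathcal A}|\sum_i\epsilon_it_ih(z_i)|$. Then $S\le CJ_\infty\|t\|_2$. Moreover:*

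*(a) If the $z_i$ take at most $M$ distinct values, then $S\le CJ_M\|t\|_2$.*

*(b) If $|\mathcal A|\le n^M$, then $S\le C\sqrt{\log n}\,J_M\|t\|_2$.*

*(c) $1\le J_M\le C\,\Gamma\log^{3/2}(eM)$.*

*Proof.* Points $y_1,\dots,y_K$ are $r$-shattered by a class if there are levels $l_i$ with the following property. For every subset of indices, some member of the class is at most $l_i-r$ on the subset and at least $l_i+r$ off it. Let $\mathrm{vc}(r)$ be the largest such $K$.

Theorem 1 of Mendelson and Vershynin (2003) states that, for a class bounded by $1$ and any probability measure $Q$, the $L^2(Q)$ covering numbers satisfy
$$
\log N(r)\le C\,\mathrm{vc}(r/C)\log(2/r),\qquad 0<r<1.
$$

Suppose that $\mathcal G$ $r$-shatters $K\ge2$ points. For each $i$, choose $(f^i,g^i)\in\mathcal H$ corresponding to the subset $\{i\}$. Choose $x_i$ with $c(x_i,y_i)=f^i(x_i)+g^i(y_i)$. For $j\ne i$,
$$
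c(x_i,y_j)-c(x_i,y_i)\ge g^i(y_j)-g^i(y_i)\ge l_j-l_i+2r.
$$
Thus (1) holds with $g_i=l_i$, $f_i=c(x_i,y_i)-l_i$ and $\tau=2r$. It follows that $\mathrm{vc}(r)\le v(r)$. The same argument applies to $\mathcal F$.

Take $Q$ proportional to $\sum_it_i^2\delta_{z_i}$. Dudley's inequality gives
$$
S\le C\|t\|_2\int_0^1\sqrt{1+\log N(r)}\,dr.
$$
A change of variables proves the first claim. For (a), also use $\mathrm{vc}\le M$ for the class restricted to the points. For (b), also use $\log N\le M\log n$.

For (c), the definition of $\Gamma$ gives $\sqrt{\min\{v(r),M\}}\le\min\{\sqrt M,\Gamma/r\}$ for $r\le1$. Split the integral at $M^{-1/2}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Compactness of $\mathcal H$ allows the optimal pairs to be selected measurably. We have
$$
|\hat\theta-\underline\theta|\le|(\hat R-R)c|+\max_{\hat{\mathcal H}}|(\hat a-a)f+(\hat b-b)g|+\Big[T(a,b)-\max_{\hat{\mathcal H}}(af+bg)\Big]. \tag{3}
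$$

**Step 1: Sampling error.** The first term has expectation at most $C/\sqrt n$. The second is bounded by three centered averages, of $(1-W)f(Z_1)$, $Wg(Z_2)$ and $g(Z_2)$. The set $\hat{\mathcal H}$ is independent of the second halves and has at most $n^M$ elements. Symmetrization and Lemma 1, with weights in $\{0,1\}$, bound its expectation by
$$
Cn^{-1/2}\min\{\sqrt{\log n}\,J_M,\ J_\infty\}.
$$

**Step 2: Approximation error.** Let $q_P=P(W=0)$. The last term in (3) vanishes if $q_P=0$. Otherwise put $\mu=a/q_P$ and $\nu=b/q_P$.

Regard each refreshment unit as a draw from $P$ of which only $Z_2$ is recorded. Let $N_1,N_2$ count the units with $W=0$ in the two first halves, and put $k=\min\{M,N_1,N_2\}$. Given all the attrition indicators, the first $k$ such units in the two samples provide independent draws from $\mu$ and $\nu$.

If $k\ge1$, the set $\hat{\mathcal H}$ contains an optimal pair for their empirical measures $\mu_k,\nu_k$. The last term in (3) is therefore at most
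$$
2q_P\Big(\sup_{\mathcal F}|(\mu_k-\mu)f|+\sup_{\mathcal G}|(\nu_k-\nu)g|\Big).
$$
If $k=0$, it is at most $2q_P$. In both cases, Lemma 1(a) bounds its conditional expectation by $Cq_PJ_M(1+k)^{-1/2}$.

The $N_j$ are binomial, so $\mathbb E(1+k)^{-1}\le1/M+C/(nq_P)$. The expectation of the last term is thus at most
$$
CJ_M\big(q/\sqrt M+\sqrt{q/n}\big)\le CJ_M/\sqrt n.
$$
Lemma 1(c) and $M\le n$ complete the proof of Theorem 1. Only continuity and $0\le c\le1$ were used. ∎

For Corollary 1, take a $1/n$-net of the pairs $(u,\theta)$. Its size is polynomial in $n$. Split the data into $\lceil A\log n\rceil$ batches. At each net point, apply Theorem 1 in each batch to $u'\phi+1/2$, subtract $1/2$, and take the median. Adding a constant does not change the margins.

Each batch estimate is within four times its risk bound with probability at least $3/4$. For $A$ large enough, Hoeffding's inequality and a union bound give the same accuracy for all the medians, with probability tending to one. Finally, $c_\theta(u)$ is Lipschitz in $(u,\theta)$, so we may extend from the nearest net point and maximize over $u$. ∎

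### A.3 Tools for the lower bounds

Call two priors on $\mathcal P(q)$ *$\rho$-separated* if two conditions hold:

- The induced laws of the data are within $0.06$ in total variation.
- For some $\theta_*$, the first prior gives probability at least $0.98$ to $\{\underline\theta\le\theta_*\}$, and the second gives probability at least $0.98$ to $\{\underline\theta\ge\theta_*+2\rho\}$.

For any statistic $V$ and threshold $z$, such priors satisfy $\Pr_0(V>z)+\Pr_1(V\le z)\ge0.94$. Taking $V=\hat\theta$ and $z=\theta_*+\rho$ gives conclusion (i) of Theorem 2. Taking $V=\inf\mathcal C_n$ and $z=\theta_*$ gives conclusion (ii).

Separation of order $n^{-1/2}$ is always available. Take no attrition, and support $(Z_1,Z_2)$ on a minimizer and a maximizer of $c$. Give the maximizer probability $1/2$ or $1/2+\gamma'/\sqrt n$, for a small absolute $\gamma'$.

The next lemma is the standard moment-matching calculation.

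**Lemma 2.** *Let $Q_t=Q_0+t\kappa$, $0\le t\le h$, be probability measures on a finite set. Suppose that, for some $t_*\in[0,h]$, the quantity $\chi^2=\sum_z\kappa(z)^2/Q_{t_*}(z)$ satisfies $nh^2\chi^2\le m/8$. If two laws on $[0,h]$ have the same first $m$ moments, the corresponding mixtures of $Q_t^{\otimes n}$ are within $2^{-m/2}$ in total variation.*

*Proof.* The likelihood ratio with respect to $Q_{t_*}^{\otimes n}$ is
$$
\prod_{i=1}^n\Big(1+(t-t_*)\frac{\kappa(z_i)}{Q_{t_*}(z_i)}\Big).
$$
The coefficients of $(t-t_*)^j$ are orthogonal, with squared norms $\binom nj\chi^{2j}$. The squared $L^2$ distance between the mixtures is therefore at most
$$
4\sum_{j>m}(enh^2\chi^2/j)^j\le4\cdot2^{-m}.
$$
Total variation is at most half the $L^2$ distance. ∎

The measures $\delta_1$ and $4\delta_{1/2}$ have the same second moment. Their other moments can be matched by adding measures with a small second moment.

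**Lemma 3.** *Let $0<\eta\le1/4$, $m\ge2$ and $B=m^2/\eta$. There are nonnegative measures $\lambda_0,\lambda_1$ on $[\eta,B]$ with $\int t^2\,d(\lambda_0+\lambda_1)\le10\eta$ such that $\delta_1+\lambda_0$ and $4\delta_{1/2}+\lambda_1$ have the same moments of orders $1,\dots,m$.*

*Proof.* Let $p$ be a polynomial of degree at most $m$ with $p(0)=0$ and $|p(t)|\le t^2$ on $[\eta,B]$. Define the polynomials
$$
r(t)=p(t)/t,\qquad s(t)=\frac{r(t)-r(\eta)}{t-\eta}.
$$
On $[2\eta,B]$ we have $|s|\le3$. Markov's polynomial inequality gives $|s'|\le6m^2/(B-2\eta)\le12\eta$ there. Consequently,
$$
|4p(\tfrac12)-p(1)|=\big|r(\eta)-\eta s(\tfrac12)+(1-\eta)\big(s(\tfrac12)-s(1)\big)\big|\le10\eta.
$$
Apply the Hahn–Banach and Riesz theorems in the norm $\sup_{[\eta,B]}|p(t)|/t^2$. They represent the functional $p\mapsto4p(\frac12)-p(1)$ by a signed measure $\lambda$ with $\int t^2\,d|\lambda|\le10\eta$. Take $\lambda_0=\lambda^+$ and $\lambda_1=\lambda^-$. ∎

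### A.4 Proof of Theorem 2

Write $L=\log(eM)$. If $\Gamma<C_0L$, the two-point construction in A.3 suffices. Assume that $\Gamma\ge C_0L$, where $C_0$ is large.

Let $K\le M$ attain the maximum in $\Gamma$, so that $K\ge C_0^2$. Choose pairs satisfying (1) with $\sqrt K\tau\ge\Gamma/2$. By (2), the $x_i$ are distinct and so are the $y_i$. Let $\mu,\nu$ be the uniform laws on these two sets. Put
$$
\eta=\gamma_1L^{-5},\qquad m=\lceil C_2L\rceil,\qquad B=\frac{m^2}\eta,\qquad \sigma=\frac{\eta}{12B\sqrt M}. \tag{4}
$$
We choose $\gamma_1$ small in Step 2 and then $C_2$ large in Step 3.

For a signed measure $\xi$ of mass zero on $\{y_1,\dots,y_K\}$, define
$$
F(\xi)=\max_{\mathcal H}\{\mu f+(\nu+\xi)g\}-T(\mu,\nu),\qquad \|\xi\|=\sup_{\mathcal G}|\xi g|.
$$
Then $F(0)=0$ and $|F(\xi)-F(\xi')|\le\|\xi-\xi'\|$.

Draw $Y_1,Y_2,\dots$ independently from $\nu$, and put $\xi_i=\delta_{Y_i}-\nu$. We have $\|\xi_i\|\le1$. For deterministic weights, symmetrization and Lemma 1(a) and (c) give
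$$
\mathbb E\Big\|\sum_it_i\xi_i\Big\|\le C_1\Gamma L^{3/2}\|t\|_2. \tag{5}
$$

**Step 1: A scale at which the value increases.** Define
$$
\psi(k)=\mathbb E\,F\Big(\frac\sigma{\sqrt k}\sum_{i\le k}\xi_i\Big).
$$
Clearly $\psi(1)\le\sigma$.

If $\nu+\xi$ is a probability measure, any coupling of it with $\mu$ puts mass at least $\frac12\|\xi\|_1$ off the pairs $(x_i,y_i)$. Hence (1) gives
$$
F(\xi)\ge\sum_jg_j\,\xi(y_j)+\frac\tau2\|\xi\|_1.
$$
This applies to the perturbation in $\psi(k)$ for $k\le K$, because $\sigma\sqrt k\le1$. The linear term has mean zero. An empirical measure of $k$ points is at total variation distance at least $1-k/K$ from $\nu$. Therefore
$$
\psi(k)\ge\tau\sigma\sqrt k\,(1-k/K).
$$

At the power of $4$ in $(K/8,K/2]$, this is at least $\sigma\Gamma/12$. That power is reached from $1$ in at most $L$ multiplications by $4$. Thus some $k\le K$ satisfies
$$
\psi(4k)-\psi(k)\ge G:=\frac{\sigma\Gamma}{24L}. \tag{6}
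$$

**Step 2: Matching moments.** Put $w=\sigma/\sqrt k$ and $\ell=k\lceil11/\eta\rceil\le12k/\eta$. Each of the measures $\delta_1+\lambda_0$ and $4\delta_{1/2}+\lambda_1$ from Lemma 3 has mass at most $11/\eta$. Multiply each by $k/\ell$, add an atom at zero to obtain a probability measure, and scale the variable by $w$.

The resulting laws $\Lambda_0,\Lambda_1$ have the same first $m$ moments and are supported on $[0,h]$, where $h=Bw$. By (4),
$$
\ell h\le1,\qquad M\ell h^2\le\eta/12. \tag{7}
$$

Draw $t_1,\dots,t_\ell$ independently from one of these laws, independently of the $Y_i$. Put $\xi(t)=\sum_it_i\xi_i$.

Under $\Lambda_0$, the coordinates drawn from the $\lambda_0$ component have expected sum of squares at most $10\eta\sigma^2$. The remaining nonzero coordinates equal $w$, and their number is binomial with mean $k$ and standard deviation at most $\sqrt k$. Delete the former coordinates using (5). Then replace the binomial count by $k$ using $\|\xi_i\|\le1$. This gives
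$$
|\mathbb E_0F(\xi(t))-\psi(k)|\le C_1\Gamma L^{3/2}\sigma\sqrt{10\eta}+\sigma.
$$
Under $\Lambda_1$, the same bound holds with $\psi(4k)$ in place of $\psi(k)$.

For small $\gamma_1$ and large $C_0$, the right side is at most $G/4$. By (6), we can fix values of $Y_1,\dots,Y_\ell$ such that
$$
\mathbb E_1F(\xi(t))-\mathbb E_0F(\xi(t))\ge G/2. \tag{8}
$$
From now on, only $t$ is random.

**Step 3: Hiding the perturbation.** Use the attrition rate $q_0=q/4$, and set
$$
a=q_0\mu,\qquad b=q_0\big(\nu+\xi(t)\big),\qquad \zeta=\frac12\Big(\nu+\frac1\ell\sum_{i\le\ell}\delta_{Y_i}\Big).
$$
By (7), $b\ge0$ and $\xi(t)\le2\zeta$. Couple $a$ and $b$ arbitrarily. Give all retainers the first-wave value $x_1$, and give them one of two second-wave measures:
$$
\text{(A)}\quad(1-q_0)\zeta,\qquad\qquad\text{(B)}\quad(1-q_0)\zeta-q_0\xi(t).
$$
Both have mass $1-q_0$ and dominate $\zeta/4$.

In (A), the law of the panel does not depend on $t$. In (B), the law of the refreshment sample does not depend on $t$. The rest of the argument applies to both constructions, which also proves (iii).

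In the informative sample, changing $t_i$ moves the law of an observation in the direction $\pm q_0\xi_i$. On the affected atoms, that law dominates $\zeta/4$. Thus, whatever the other coordinates are,
$$
\chi^2\le4q_0^2\sum_y\frac{\xi_i(y)^2}{\zeta(y)}\le4q_0^2(2\ell+2)\le q^2\ell.
$$
By (7), $nh^2\chi^2\le M\ell h^2\le m/8$. Replace $\Lambda_0$ with $\Lambda_1$ one coordinate at a time, and apply Lemma 2 conditionally on the others. The two data laws are within $\ell\,2^{-m/2}$ in total variation. Since $\ell\le12ML^5/\gamma_1$, this is at most $0.06$ when $C_2$ is large.

**Step 4: Separation.** We have
$$
\underline\theta=Rc+q_0T(\mu,\nu)+q_0F(\xi(t)).
$$
The term $Rc$ is affine in $t$, so its mean is the same under both priors. By (8), the means of $\underline\theta$ differ by at least $q_0G/2$.

The function $\underline\theta$ is $2q_0$-Lipschitz in each $t_i$. Under either prior, the Efron–Stein inequality gives
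$$
\operatorname{Var}(\underline\theta)\le4q_0^2\sum_i\mathbb Et_i^2\le4q_0^2(1+10\eta)\sigma^2.
$$
Also, $G/\sigma\ge C_0/24$. For large $C_0$, Chebyshev's inequality puts $\underline\theta$ within $q_0G/8$ of its mean with probability at least $0.98$. The priors are therefore $(q_0G/8)$-separated.

Finally, $M\ge3$ implies $q\ge\sqrt{M/(2n)}$, and (4) gives $\sigma\asymp L^{-12}M^{-1/2}$. Hence $q_0G\gtrsim\Gamma/(\sqrt n\,L^{13})$. ∎

### A.5 Proof of Proposition 1

Among any $K$ points in a fixed bounded subset of $\mathbb R^d$, two are within distance $CK^{-1/d}$. Applying this to the $y_i$ in (2) proves the upper bound in (i). For the distance cost, take $x_i=y_i$ on a grid and $f_i=g_i=0$.

For (ii), let $A>0$ bound the Lipschitz constant of the gradient. Put $p_i=\nabla_yc(x_i,y_i)$, and use Minty's change of variables $w_i=2Ay_i-p_i$. By (2) and Taylor's theorem,
$$
\begin{aligned}
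2\tau&\le(p_i-p_j)'(y_j-y_i)+A\|y_i-y_j\|^2\\
&=(w_i-w_j)'(y_i-y_j)-A\|y_i-y_j\|^2\le\frac{\|w_i-w_j\|^2}{4A}.
\end{aligned}
$$
The $w_i$ lie in a fixed bounded set, so $\tau\le CK^{-2/d}$.

For the converse, let the mixed Hessian be invertible at $(x_0,y_0)$. Put
$$
g(y)=\nabla_yc(x_0,y_0)'y-A'\|y-y_0\|^2,
$$
with $A'$ so large that $\nabla^2_{yy}(c-g)\succeq2\,\mathrm{Id}$ nearby. On a small ball around $y_0$, the implicit function theorem gives $x(y)$ with $\nabla_yc(x(y),y)=\nabla g(y)$. Take the $y_i$ on a grid in this ball, and put $x_i=x(y_i)$. Strong convexity gives
$$
c(x_i,y_j)-g(y_j)\ge c(x_i,y_i)-g(y_i)+\|y_i-y_j\|^2.
$$
This is (1) with $\tau\gtrsim K^{-2/d}$. ∎

### A.6 Proof of Theorem 3

Write $L=\log K$.

**Upper bound.** The term $Rc$ is root-$n$ estimable. If $q\le I/L^2$, the minimum in the theorem equals $q$, and we estimate $T(a,b)$ by zero. Assume that $q>I/L^2$.

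**Step 1: Localization.** From each sample, take two batches with independent Poisson sizes of mean $\lambda=n/8$. The data suffice except with probability at most $Ce^{-n/C}$. That event is negligible after truncating the estimate to $[0,1]$.

Put $p_i=P(Z_2=i)$ and $r_i=P(Z_2=i,W=1)$, so that $b_i=p_i-r_i$. We have two independent sets of independent Poisson counts, with means $\lambda a_i$, $\lambda r_i$ and $\lambda p_i$. Let $s_i=a_i+r_i+p_i$, so that $\sum_is_i=2$. Denote estimates from the first set by tildes, and define
$$
\bar h_i=\sqrt{s_iL/\lambda}+L/\lambda,\qquad h_i=C_3\big(\sqrt{\tilde s_iL/\lambda}+L/\lambda\big).
$$
Then $\sum_i\bar h_i\le CI$ and $\sum_i\bar h_i^2\le CI^2/K$. For large $C_3$, Bernstein's inequality gives an event $E$ of probability at least $1-CK^{-2}$ on which
$$
\max\{|\tilde a_i-a_i|,\ |\tilde b_i-b_i|,\ \bar h_i\}\le h_i\le C\bar h_i\quad\text{for all }i.
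$$
On $E$, the point $(a_i,b_i)$ lies in the square of side $2h_i$ with lower corner $((\tilde a_i-h_i)_+,(\tilde b_i-h_i)_+)$. Steps 2 and 3 are conditional on first-set counts in $E$.

**Step 2: Bias.** Parametrize each side of the square as $x=x^-+h_i(1-\cos\varphi)$. Convolve $(x-y)_+$ in both angles with a Jackson kernel. This is an even, nonnegative trigonometric polynomial of degree at most $m$, with mass one and second moment at most $C/m^2$. The result is an algebraic polynomial $P_i$ of degree at most $m$ in each variable.

We have $|\cos(\varphi+\omega)-\cos\varphi|\le|\omega\sin\varphi|+\omega^2/2$. Since $x^-\ge0$, we also have $h_i|\sin\varphi|\le\min\{h_i,\sqrt{2h_ix}\}$. Therefore
$$
|P_i(a_i,b_i)-(a_i-b_i)_+|\le C\,\frac{\min\{h_i,\sqrt{h_i(a_i+b_i)}\}}m+C\,\frac{h_i}{m^2}.
$$
Take $m=\lceil\gamma_2L\rceil$ for a small absolute $\gamma_2$. By Cauchy–Schwarz and $q>I/L^2$, the sum of these errors is at most $C\min\{I,\sqrt{qI}\}/L$.

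**Step 3: Variance.** Estimate $P_i(a_i,p_i-r_i)$ without bias from the second set of counts, using falling factorials. Orthogonality of the Poisson–Charlier polynomials gives the variance
$$
\sum_{(j,k)\ne(0,0)}\frac{\big(\partial_1^j\partial_2^kP_i(a_i,b_i)\big)^2}{j!\,k!}\Big(\frac{a_i}\lambda\Big)^j\Big(\frac{p_i+r_i}\lambda\Big)^k.
$$
A degree-$m$ polynomial bounded by $1$ on $[-1,1]$ has Taylor coefficients at most $C^m$ at every point of that interval. The oscillation of $P_i$ on its square is at most $4h_i$. Thus
$$
|\partial_1^j\partial_2^kP_i|\le j!\,k!\,C^mh_i^{1-j-k}\quad\text{for }(j,k)\ne(0,0).
$$
Only $j,k\le m\le L$ contribute, and $s_i/(\lambda h_i^2)\le1/L$. For small $\gamma_2$, the variance is therefore at most $C^mh_i^2\le C\sqrt K\,h_i^2$. By independence across categories, the sum has standard deviation at most $CIK^{-1/4}\le CI/L^2$.

Finally, truncate the sum to lie within $2\sum_ih_i$ of $\sum_i(\tilde a_i-\tilde b_i)_+$. On $E$, this can only reduce the error. The truncated error has unconditional $L^2$ norm at most $CI$, so the complement of $E$ contributes at most $CI/K$. This proves the upper bound.

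**Lower bound.** The term $n^{-1/2}$ follows from A.3. It also gives the whole claim for bounded $K$, so assume that $K$ is large.

**Step 4: Two priors.** Let $w(s)$ be the probability density proportional to $(\sin(s/4)/s)^4$. It has a finite second moment, and its Fourier transform is nonnegative and supported on $[-1,1]$. Let $S$ have density $w(s)(1+\cos3s)$ under prior $0$ and $w(s)(1-\cos3s)$ under prior $1$.

The two characteristic functions agree on $[-2,2]$. The first is everywhere at least the second, and they are not identical. The identity $|s|=\pi^{-1}\int(1-\cos\omega s)\,\omega^{-2}d\omega$ then shows that $\mathbb E_1|S|>\mathbb E_0|S|$.

For a small absolute $\gamma_3$, put
$$
m=\lceil4\log_2K\rceil,\qquad H=\gamma_3^2\min\{I,qL^2\},\qquad h=\frac HK,\qquad \varphi=\min\Big\{\frac\pi4,\sqrt{\frac{\gamma_3q}H}\Big\}.
$$
For large $K$, we have $m\varphi\ge\gamma_3^{-1/2}$. For $i<K$, take independent copies $S_i$ and set
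$$
a_i=h\sin^2\varphi,\qquad b_i=h\sin^2(\varphi+S_i/m).
$$
The first $m$ powers of $b_i$ involve only frequencies in $[-2,2]$, so their expectations agree under the two priors. Taylor's theorem gives
$$
|b_i-a_i|=h\sin(2\varphi)\,|S_i|/m+O(hS_i^2/m^2).
$$
For small $\gamma_3$, the two expectations of $\sum_{i<K}|b_i-a_i|$ therefore differ by at least a constant times
$$
\frac{H\varphi}m\asymp\min\Big\{q,\frac{\sqrt{qI}}L,\frac IL\Big\}. \tag{9}
$$

**Step 5: Feasibility and indistinguishability.** Use the attrition rate $q/2$, and put the remaining mass of $a$ and $b$ on category $K$. For small $\gamma_3$, both $\sum_{i<K}a_i$ and $\sum_{i<K}\mathbb Eb_i$ are at most $CH\varphi^2\le q/8$. Hoeffding's inequality gives
$$
\Pr\Big(\sum_{i<K}b_i>q/4\Big)\le e^{-K/(32L^4)},
$$
even when different coordinates follow different priors. If the construction gives $b_K<0$, replace $b$ with $a$.

Let the retainers stay in their categories. Put half their mass on category $K$, and spread the rest uniformly. The law of the panel is then fixed, and $Rc=0$.

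Suppose that the coordinates $b_j$ with $j<K$ and $j\ne i$ sum to at most $q/4$. Since $h\le q/4$ for large $K$, every $b_i\in[0,h]$ is feasible. Changing $b_i$ moves the refreshment law in the direction $\delta_i-\delta_K$. At $t_*=h$,
$$
\chi^2\le\frac5{h+1/(4K)},\qquad nh^2\chi^2\le5\min\{nh,\,4nKh^2\}\le C\gamma_3^2L\le\frac m8.
$$
Lemma 2, applied one coordinate at a time, bounds the total variation between the data laws by $K\big(2^{-m/2}+e^{-K/(32L^4)}\big)$. This is at most $0.06$ for large $K$.

**Step 6: Separation.** Outside the exceptional event,
$$
2\underline\theta=\sum_{i<K}|b_i-a_i|+\Big|\sum_{i<K}(b_i-a_i)\Big|.
$$
The sum inside the last absolute value has the same mean under both priors. Both sums have standard deviation at most $H/\sqrt K$. This is negligible relative to (9), which is at least a constant times $H/L^2$. The priors are thus separated by a constant multiple of (9), and A.3 completes the proof. ∎
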